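# Berry–Esseen bounds and optimal rates for the cross ratio function under independent bivariate censoring

Claude

*Autonomous unpublished manuscript*

**Abstract**

We estimate the cross ratio function of two failure times by a local fit to the concordant and discordant pairs of a sample under independent bivariate right censoring. The main result is a Berry–Esseen bound of sharp order $N^{-1/2}$ for the studentized estimator, centered at a local projection of the cross ratio. Here $N$ is the expected number of uncensored points in the smoothing window. The cross ratio must be bounded away from zero and infinity on the window, a fixed fraction of the risk set must survive the window, and a design condition must hold, which is void for an unweighted local constant fit. No smoothness is required. For smooth cross ratios we deduce asymptotic normality with explicit bias and variance. Finally, we consider a square on which the cross ratio is Hölder of order $s$, and on which it, the density and the probability of being at risk are bounded above and below. There, local polynomials of degree at least $s-1$ give the minimax rate $n^{-s/(2s+2)}$, bootstrap confidence bands under undersmoothing, and a data-driven estimator whose rate in probability loses only an unavoidable iterated logarithm.

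**Keywords** Berry–Esseen bound · Bivariate censoring · Cross ratio function · Minimax rate · U-statistic

## 1 Introduction

Let $T=(T_1,T_2)$ be a pair of nonnegative failure times with density $f$ and survival function $S(t)=P(T_1>t_1,T_2>t_2)$. The cross ratio function of Clayton (1978) is

$$
\theta(t)=\frac{\lambda(t_1\mid T_2=t_2)}{\lambda(t_1\mid T_2>t_2)}=\frac{S(t)f(t)}{\partial_1S(t)\,\partial_2S(t)},\qquad t=(t_1,t_2), \tag{1}
$$

where $\lambda(\cdot\mid\cdot)$ denotes a conditional hazard rate of $T_1$. It is the factor by which failure of the second component at $t_2$, as opposed to its survival, multiplies the risk of the first component at $t_1$. It equals one under independence and is constant in Clayton's model. Oakes (1989) observed that $\theta(t)$ is also the odds that two independent copies of $T$ are concordant, given that their coordinatewise minimum is $t$.

Most inference for censored data restricts the form of $\theta$. Nan et al. (2006) take it to be piecewise constant, and Hu et al. (2011) take its logarithm to be a polynomial. Viswanathan and Manatunga (2001) and Chen and Bandeen-Roche (2005) use smoothing and binning within Archimedean models. Bandeen-Roche and Ning (2008) compare concordant and discordant pairs over the bins of a partition. Local linear smoothing of concordance with respect to a covariate appears in Ding et al. (2015).

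A limit theorem for a fully nonparametric estimator was given by Abrams et al. (2020). They combine a Bernstein copula of order $m$ with a kernel of bandwidth $b_n$ and obtain asymptotic normality with norming $(nm^{-1/2}b_n)^{1/2}$. They assume complete data, four derivatives of the copula, twice differentiable marginal densities, and four relations between $m$, $b_n$ and $n$. These relations force the norming to be $o(n^{4/13})$; see Remark 1. Abrams et al. (2024) prove asymptotic normality for a Bernstein plug-in estimator of the last expression in (1). Sercik et al. (2026) give a Bernstein estimator for univariate censoring, where both components share one censoring time. The Bernstein copula density estimator behind this approach has variance of order $m/n$ and, in general, bias of order $1/m$ (Janssen et al. 2014). These balance at an error of order $n^{-1/3}$, however smooth the copula is.

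In this paper we turn the observation of Oakes into a local estimating equation. It is exact under any independent bivariate censoring, so the bias is controlled by the local approximation error of $\theta$ alone. The estimator is defined in Sect. 2. Section 3 contains the main result, a nonasymptotic normal approximation that is uniform over all failure laws, censoring laws and windows satisfying three boundedness conditions. We know of no earlier bound of this kind for the cross ratio, even for complete data. Its conditions and its sharpness are discussed in Sect. 4. In Sect. 5 we obtain asymptotic normality with norming $n^{(r+1)/(2r+4)}$, for any $r\ge0$, at regular points where $\theta$ has $r+1$ derivatives. Section 6 treats Hölder classes on which the density is bounded above and below. It gives optimal rates, bootstrap bands and a data-driven choice of smoothing. Abrams et al. (2020) posed the last two as open problems for their estimator; we settle them for ours. Computational formulas are in Sect. 7, and the proofs are in the Appendix.

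## 2 The estimator

Let $U=(U_1,U_2)\in[0,\infty]^2$ be a censoring vector that is independent of $T$ and otherwise arbitrary. Put $Y_k=\min(T_k,U_k)$ and $\delta_k=I(T_k\le U_k)$. We observe independent copies $X_i=(Y^i,\delta^i)$, $i=1,\dots,n$, of $X=(Y,\delta)$. Inequalities and minima of vectors are coordinatewise. Write

$$
G(z)=P(U>z),\qquad H(z)=P(Y>z)=S(z)G(z).
$$

We use a version of $f$ whose marginal densities are finite everywhere. Where $S>0$, let

$$
\lambda_1(z)=\frac1{S(z)}\int_{z_2}^\infty f(z_1,y)\,dy,\qquad \lambda_2(z)=\frac1{S(z)}\int_{z_1}^\infty f(y,z_2)\,dy,
$$

and let $\lambda_k=0$ elsewhere. We read (1) as saying that $\theta$ is a Borel function with $f=\theta S\lambda_1\lambda_2$ almost everywhere on the region under consideration. Define the measures

$$
\nu(dz)=P(Y\in dz,\ \delta_1=\delta_2=1)=fG\,dz,\qquad \mu(dz)=H^2\lambda_1\lambda_2\,dz .
$$

They satisfy

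$$
\theta\,d\mu=H\,d\nu. \tag{2}
$$

Write $i\prec_k j$ if $\delta^i_k=1$ and $Y^i_k<Y^j_k$, that is, if subject $i$ is seen to fail before subject $j$ in component $k$. Let $Z_{ij}=\min(Y^i,Y^j)$ and

$$
I^+_{ij}=I(i\prec_1j,\ i\prec_2j)+I(j\prec_1i,\ j\prec_2i),
$$

$$
I^-_{ij}=I(i\prec_1j,\ j\prec_2i)+I(j\prec_1i,\ i\prec_2j).
$$

These are the indicators of observed concordance and discordance.

Fix a window $R=[a_1,b_1]\times[a_2,b_2]\subset[0,\infty)^2$ with lower corner $a$ and upper corner $b$. For every bounded Borel function $w$ that vanishes outside $R$, the identity of Oakes takes the form (see Lemma 1)

$$
E[w(Z_{12})I^+_{12}]=2\int w\theta\,d\mu,\qquad E[w(Z_{12})I^-_{12}]=2\int w\,d\mu. \tag{3}
$$

Let $K$ be a Borel weight with $0\le K\le1$ that vanishes outside $R$. Let $\mathcal F$ be a finite-dimensional space of bounded Borel functions on $R$ that contains the constants, and let $p$ be the column vector of a basis of $\mathcal F$. For $t\in R$, identity (3) suggests the estimator

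$$
\widehat\theta(t)=p(t)^\top\widehat\Gamma^{-1}\sum_{i<j}(Kp)(Z_{ij})I^+_{ij},\qquad \widehat\Gamma=\sum_{i<j}(Kpp^\top)(Z_{ij})I^-_{ij}. \tag{4}
$$

We estimate its variance by

$$
\widehat\sigma^2(t)=\sum_{i=1}^n\widehat e_i(t)^2,\qquad \widehat e_i(t)=p(t)^\top\widehat\Gamma^{-1}\sum_{j\ne i}(Kp)(Z_{ij})\big[I^+_{ij}-\widehat\theta(Z_{ij})I^-_{ij}\big]. \tag{5}
$$

The inverse of a singular matrix, and a ratio with zero denominator, are set to zero. The population counterpart of (4) is

$$
\bar\theta(t)=p(t)^\top\Big(\int Kpp^\top d\mu\Big)^{-1}\int Kp\,\theta\,d\mu, \tag{6}
$$

the projection of $\theta$ on $\mathcal F$ in $L^2(K\,d\mu)$. None of (4)–(6) depends on the choice of basis.

If $K=I_R$ and $\mathcal F$ consists of the constants, then (4) is the familiar ratio of concordant to discordant pairs in a bin. Since $I^\pm_{ij}$ is unchanged when the two components are interchanged, the construction shares the symmetry of $\theta$ and needs no symmetrization.

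## 3 Normal approximation for the cross ratio function estimator

The effective sample size is $N=n\nu(R)$, the expected number of subjects with both failures observed and $T\in R$. The approximation error is

$$
\omega=\inf_{q\in\mathcal F}\sup_R|\theta-q| .
$$

Let $\Phi$ be the standard normal distribution function.

**Theorem 1** *Let $M\ge2$ and $N>0$, and suppose that*

*(a) $1/M\le\theta\le M$ on $R$;*

*(b) $H(b)\ge H(a)/M$;*

*(c) $\displaystyle\sup_Rq^2\le\frac M{\nu(R)}\int K^2q^2\,d\nu$ for every $q\in\mathcal F$.*

*Then there is a constant $C$, depending only on $M$, such that for every $t\in R$*

$$
\sup_x\left|P\left(\frac{\widehat\theta(t)-\bar\theta(t)}{\widehat\sigma(t)}\le x\right)-\Phi(x)\right|\le\frac C{\sqrt N}, \tag{7}
$$

$$
P\big(C^{-1}\le N\widehat\sigma^2(t)\le C\big)\ge1-\frac C{\sqrt N},\qquad |\bar\theta(t)-\theta(t)|\le C\omega, \tag{8}
$$

*and*

$$
\sup_x\left|P\left(\frac{\widehat\theta(t)-\theta(t)}{\widehat\sigma(t)}\le x\right)-\Phi(x)\right|\le C\Big(\frac1{\sqrt N}+\sqrt N\,\omega\Big). \tag{9}
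$$

## 4 Discussion on Theorem 1

### 4.1 Required conditions

Condition (b) says that a fraction $1/M$ of those at risk at the lower corner of the window are still at risk at its upper corner. It sets no lower bound on $H(a)$. The window may therefore stay fixed, shrink, become arbitrarily elongated, touch the axes, or move into the tail as $n$ grows.

Condition (c) always holds for the unweighted local constant fit. For polynomials of fixed degree and the usual kernels, it holds when $fG$ is within constant factors of a constant on $R$.

No continuity of $f$, $G$ or $\theta$ is assumed. If $\theta$ belongs to $\mathcal F$ on a fixed window, as in Clayton's model, then $\omega=0$. Under (a)–(c), the estimation error and the coverage error of the normal confidence interval are then both of order at most $n^{-1/2}$.

### 4.2 Sharpness

With probability $(1-N/n)^n$ no subject has both failures observed in $R$, and then $\widehat\theta=0$. If $N$ stays bounded as $n\to\infty$, the estimator thus keeps an atom. Under (a)–(c), the condition $N\to\infty$ is therefore necessary as well as sufficient for asymptotic normality around $\bar\theta(t)$.

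The order in (7) cannot be improved either. Take independent uniform times on $[0,1]$, no censoring, and the unweighted local constant fit on $R=[0,h]^2$. Fix $N=nh^2\ge1$ and let $n\to\infty$. The number $\xi$ of sample points in $R$ converges in distribution to a Poisson variable with mean $N$. Among the pairs with minimum in $R$, $n(\xi+o_P(1))$ are concordant and $n(N+o_P(1))$ are discordant.

The inner sum in (5) is $n(1+o_P(1))$ for the points in $R$. It is uniformly $O_P(\sqrt n)$ for the $O_P(\sqrt n)$ other points with a coordinate below $h$, and it is at most $\xi$ for the rest. Hence $\widehat\theta=\xi/N+o_P(1)$ and $\widehat\sigma^2=\xi/N^2+o_P(1)$. On $\{\xi\ge1\}$ the statistic in (7) equals $(\xi-N)/\sqrt\xi+o_P(1)$, so its limit law has an atom of order $N^{-1/2}$.

### 4.3 Relation to general results on U-statistics

Berry–Esseen bounds for studentized U-statistics go back to Callaert and Veraverbeke (1981). Their constants involve the inverse of the variance of the Hoeffding projection. For (4) this projection is a sum of four terms of different signs. Unless the window is small, all four can have the same size.

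The key step is to exclude cancellation among them, uniformly in the failure law, the censoring law and the window. Lemma 2 does this by writing the projection as a Volterra perturbation of the identity. The perturbation is small in a norm weighted by a high power of $S$. Weighted norms for Volterra equations are due to Bielecki (1956). The choice of powers of $S$ lets monotonicity take the place of smoothness.

## 5 Asymptotic normality of the local polynomial estimator

Let $K_0$ be a continuous symmetric probability density with support $[-1,1]$, and put $\mathbb K(z)=K_0(z_1)K_0(z_2)$. Let $p_r$ be the vector of monomials in two variables of total degree at most $r$. The local polynomial estimator $\widehat\theta_h(t)$ is (4) with

$$
K(z)=\frac{\mathbb K((z-t)/h)}{\sup\mathbb K},\qquad p(z)=p_r((z-t)/h). \tag{10}
$$

The corresponding quantities in (5) are written $\widehat\sigma_h(t)$ and $\widehat e_{i,h}(t)$. As in Fan and Gijbels (1996), the equivalent kernel is

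$$
K^*(z)=p_r(0)^\top\Big(\int\mathbb K\,p_rp_r^\top\Big)^{-1}p_r(z)\,\mathbb K(z).
$$

When the copula is smooth but the margins are not, it is better to fit on the copula scale. Compute the Kaplan–Meier estimators $\widehat F_k$ of the marginal distribution functions $F_k$ from the first $n_0=\lceil n/\log n\rceil$ subjects. The *rank version* of $\widehat\theta_h(t)$ uses the remaining subjects, with $z_k-t_k$ in (10) replaced by $\widehat F_k(z_k)-\widehat F_k(t_k)$. By the *copula scale* we mean the model in which $T_k,U_k,t_k$ are replaced by $F_k(T_k),F_k(U_k),F_k(t_k)$. This change leaves the value of the cross ratio unaltered.

**Theorem 2** *Let $t\in(0,\infty)^2$ and $r\ge0$, and suppose that*

*(d) $f(t)H(t)>0$, $t$ is a Lebesgue point of $f$, and $G$ is continuous at $t$;*

*(e) $\theta(t)>0$, and $\theta$ is $r+1$ times differentiable at $t$, with homogeneous Taylor term $\theta_{r+1}$ of degree $r+1$;*

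*(f) $nh^2\to\infty$ and $nh^{2r+4}\to c_*\in[0,\infty)$.*

*Then*

$$
\sqrt{nh^2}\,\big[\widehat\theta_h(t)-\theta(t)\big]\xrightarrow{d}\mathcal N\left(\sqrt{c_*}\int K^*\theta_{r+1};\ \frac{\theta^2(t)}{f(t)G(t)}\int (K^*)^2\right),
$$

*and $nh^2\widehat\sigma_h^2(t)$ converges in probability to the limiting variance.*

*If instead (d)–(f) hold on the copula scale and $nh^2/\log n\to\infty$, the same conclusions hold for the rank version, with $f$, $G$ and $\theta_{r+1}$ taken on that scale.*

Condition (d) holds at almost every $t$ with $f(t)H(t)>0$, whatever $f$ and $G$ are. For $r=1$ we have $K^*=\mathbb K$, and the asymptotic mean is

$$
\tfrac12\sqrt{c_*}\,(\partial_1^2\theta+\partial_2^2\theta)(t)\int u^2K_0(u)\,du .
$$

**Remark 1** Abrams et al. (2020) assume, among other things, that $nm^{-5/2}b_n^{-1}\to0$ and $nm^{-1/2}b_n^5=O(1)$. Since

$$
nm^{-1/2}b_n=n^{8/13}\,(nm^{-5/2}b_n^{-1})^{2/13}\,(nm^{-1/2}b_n^5)^{3/13},
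$$

their norming is $o(n^{4/13})$. The choice $m\asymp n^{1/3}$, $b_n\asymp n^{-1/6}$ in their discussion of mean squared error lies outside these conditions.

For complete data and a copula with four continuous derivatives and positive density, the rank version with $r=1$ has norming $n^{1/3}$. No smoothness of the marginal densities is needed. With five derivatives and $r=2$ the norming is $n^{3/8}$, and with six derivatives and $r=3$ it is $n^{2/5}$.

## 6 Optimal rates, confidence bands and bandwidth choice

Let $D\subset[0,\infty)^2$ be a closed square, of side one after a choice of time units. Fix $M\ge8$ and $r\ge0$. For $0<s\le r+1$, let $\mathcal P_s$ be the set of laws of independent $T$ and $U$ such that, on $D$:

- $1/M\le f\le M$, $\ 1/M\le\theta\le M$ and $H\ge1/M$;
- the partial derivatives of $\theta$ up to order $\lceil s\rceil-1$ are bounded by $M$, and those of order $\lceil s\rceil-1$ are Hölder with exponent $s-\lceil s\rceil+1$ and constant $M$.

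In this section $t\in D$, $h\le1/2$, and the weight in (10) is restricted to $R=D\cap(t+[-h,h]^2)$. Boundary points of $D$ are included.

Let $D_n$ be the regular grid of $(n+1)^2$ points in $D$, and let $[t]$ be a grid point nearest to $t$. Draw standard normal variables $\zeta_1,\dots,\zeta_n$, independent of each other and of the data. For $\alpha\in(0,1)$, let $\widehat c_\alpha$ be the conditional $(1-\alpha)$-quantile, given the data, of

$$
\max_{t\in D_n}\Big|\sum_{i=1}^n\zeta_i\,\widehat e_{i,h}(t)\Big|\Big/\widehat\sigma_h(t).
$$

This is the multiplier bootstrap of Chernozhukov et al. (2017), applied to estimated projections as in Chen (2018).

**Theorem 3** *Let $0<s\le r+1$. The following hold uniformly over $\mathcal P_s$.*

*(i) If $h=n^{-1/(2s+2)}$, then $\widehat\theta_h(t)-\theta(t)=O_P(n^{-s/(2s+2)})$ for every $t\in D$.*

*(ii) If $h=(\log n/n)^{1/(2s+2)}$, then $\sup_{t\in D}|\widehat\theta_h([t])-\theta(t)|=O_P((\log n/n)^{s/(2s+2)})$.*

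*(iii) If $nh^2/\log^7n\to\infty$ and $nh^{2s+2}\log n\to0$, then*

$$
P\Big(|\widehat\theta_h([t])-\theta(t)|\le\widehat c_\alpha\,\widehat\sigma_h([t])\ \text{ for all }t\in D\Big)\to1-\alpha .
$$

To avoid knowledge of $s$, we use the intersection rule of Goldenshluger and Nemirovski (1997), a form of the method of Lepski (1990). Let $h_k=2^{-k}$ for $1\le k\le k_n$, where $k_n$ is the largest $k$ with $nh_k^2\ge\log n$. Put $x_k=2\sqrt{\log(k+1)}$ and

$$
\mathcal I_k=\big[\widehat\theta_{h_k}(t)-2x_k\widehat\sigma_{h_k}(t),\ \widehat\theta_{h_k}(t)+2x_k\widehat\sigma_{h_k}(t)\big].
$$

Take the smallest $k$ for which $\mathcal I_k\cap\dots\cap\mathcal I_{k_n}$ is nonempty, and let $\widehat\theta_{\rm ad}(t)$ be the midpoint of this intersection. The rule uses neither $s$ nor $M$.

**Theorem 4** *Let $0<s_0\le r+1$. There is a constant $C$ such that*

$$
P\Big(|\widehat\theta_{\rm ad}(t)-\theta(t)|>C(\log\log n/n)^{s/(2s+2)}\Big)\to0,
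$$

*uniformly over $t\in D$, $s\in[s_0,r+1]$ and $\mathcal P_s$. For a law in one of these classes whose cross ratio is a polynomial of degree at most $r$ near $t$, we have $\widehat\theta_{\rm ad}(t)-\theta(t)=O_P(n^{-1/2})$.*

None of the three nonparametric rates can be improved.

**Theorem 5** *Let $t$ be an interior point of $D$, let $0<s\le r+1$, and let $0<s_0<s_1\le r+1$. There is a $c>0$ such that, for all large $n$ and every estimator $\widetilde\theta$, each of the following is at least $1/4$:*

$$
\sup_{\mathcal P_s}P\Big(|\widetilde\theta(t)-\theta(t)|\ge c\,n^{-s/(2s+2)}\Big),
$$

$$
\sup_{\mathcal P_s}P\Big(\sup_D|\widetilde\theta-\theta|\ge c\,(\log n/n)^{s/(2s+2)}\Big),
$$

$$
\sup_{s_0\le s'\le s_1}\ \sup_{\mathcal P_{s'}}P\Big(|\widetilde\theta(t)-\theta(t)|\ge c\,(\log\log n/n)^{s'/(2s'+2)}\Big).
$$

*This remains true for the subclasses with no censoring and one suitable, known pair of margins.*

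**Remark 2** Adaptation costs an iterated logarithm here, as it does in adaptive testing (Spokoiny 1996), because errors are measured in probability. The logarithmic cost found by Lepski (1990) concerns moments of the error.

## 7 Computational formulas

Let $n_i=\#\{j:Y^j>Y^i\}$, and let $\mathcal E_k$ be the set of subjects with $\delta^i_k=1$ and $a_k\le Y^i_k\le b_k$. For $w$ vanishing outside $R$,

$$
\sum_{i<j}w(Z_{ij})I^+_{ij}=\sum_{i\in\mathcal E_1\cap\mathcal E_2}n_i\,w(Y^i),
$$

$$
\sum_{i<j}w(Z_{ij})I^-_{ij}=\sum_{i\in\mathcal E_1}\sum_{j\in\mathcal E_2}w(Y^i_1,Y^j_2)\,I(Y^i_1<Y^j_1,\ Y^j_2<Y^i_2).
$$

Thus (4) requires two sums over observed failures and one linear system of dimension $\dim\mathcal F$. Neither $S$ nor $G$ has to be estimated.

## 8 Discussion

Under conditions (a)–(c), the expected number of uncensored points in the window governs both the precision of the estimator and the accuracy of its normal approximation. This one bound covers root-$n$ inference in Clayton's model as well as nonparametric inference at every order of smoothness.

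The results concern the estimator (4), and they say nothing new about the Bernstein estimators themselves. The constant in Theorem 1 is not optimized, and we report no simulations, so performance in small samples remains to be assessed. The bands of Theorem 3 require undersmoothing and are not claimed to be valid with the data-driven rule of Theorem 4.

## Appendix: Proofs of Theorems 1–5

The positive constants $c$ and $C$ may change from line to line. Up to the end of the proof of Theorem 1 they depend only on $M$, and on $C_0$ where it appears. The same applies to the constants implied by $\asymp$. The norm $|\cdot|$ is Euclidean, also for matrices.

**Lemma 1** *Let $w$ be bounded and Borel, and let it vanish outside $R$. For $x=(y,\delta)$,*

$$
E[w(Z_{12})I^+_{12}\mid X_1=x]=\delta_1\delta_2\,(wH)(y)+\int_{z<y}w\,d\nu,
$$

$$
E[w(Z_{12})I^-_{12}\mid X_1=x]=\delta_1\int_0^{y_2}(wH\lambda_2)(y_1,z_2)\,dz_2+\delta_2\int_0^{y_1}(wH\lambda_1)(z_1,y_2)\,dz_1 .
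$$

*Moreover, (3) holds.*

**Proof** The first concordance event is $\{\delta_1=\delta_2=1,\ Y^2>y\}$, on which $Z_{12}=y$. The second is $\{\delta^2=(1,1),\ Y^2<y\}$, on which $Z_{12}=Y^2$. This gives the first formula.

By independence of $T$ and $U$, for every $y_1$,

$$
P(Y_1>y_1,\ Y_2\in dz_2,\ \delta_2=1)=(S\lambda_2)(y_1,z_2)\,P(U_1>y_1,U_2\ge z_2)\,dz_2=(H\lambda_2)(y_1,z_2)\,dz_2 .
$$

The last step uses that $U_2$ has at most countably many atoms. The same identity holds with the components interchanged. On the event $\{1\prec_12,\ 2\prec_21\}$ we have $Z_{12}=(y_1,Y^2_2)$. Together with the symmetric case, this gives the second formula.

In each formula the two terms have equal expectations, because the subjects are exchangeable. The first term of the first formula has expectation $\int wH\,d\nu=\int w\theta\,d\mu$. By the interchanged identity, the first term of the second formula has expectation $\int wH\lambda_2\,H\lambda_1\,dz=\int w\,d\mu$. □

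**Lemma 2** *Suppose that (a) holds and that $H(b)\ge1/M$. Let $w$ be as in Lemma 1, let $\psi$ be Borel with $|\psi|\le C_0$, and put*

$$
g(x)=E\big[w(Z_{12})\{I^+_{12}-\psi(Z_{12})I^-_{12}\}\mid X_1=x\big].
$$

*Then $Eg^2(X)\ge c\int w^2\,d\nu$.*

**Proof** For $y\in R$ define

$$
A_1v(y)=\int_{a_1}^{y_1}(v\lambda_1)(z_1,y_2)\,dz_1,\qquad A_2v(y)=\int_{a_2}^{y_2}(v\lambda_2)(y_1,z_2)\,dz_2,
$$

$$
A_{12}v(y)=\int_{[a,y]}v\lambda_1\lambda_2\,dz .
$$

Put $u=wH$, and let $g_{11}(y)$ be the value of $g$ at $(y,(1,1))$. Since $d\nu=\theta H\lambda_1\lambda_2\,dz$, Lemma 1 gives

$$
g_{11}=u+A_{12}(\theta u)-A_1(\psi u)-A_2(\psi u)\quad\text{on }R. \tag{11}
$$

For $\gamma\ge2$ let $\rho(dz)=S^\gamma\lambda_1\lambda_2G\,dz$ on $R$. Then $d\rho=S^{\gamma-1}\theta^{-1}d\nu$, so $M^{-\gamma}\nu\le\rho\le M\nu$ on $R$.

The function $S\lambda_2$ is nonincreasing in its first argument, and $S^{\gamma-1}\lambda_1=-\partial_1(S^{\gamma-1})/(\gamma-1)$ almost everywhere on each horizontal segment of $R$. Hence, for $z\in R$,

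$$
\int_{z_1}^{b_1}(S^\gamma\lambda_1\lambda_2)(y_1,z_2)\,dy_1\le\frac{(S^\gamma\lambda_2)(z)}{\gamma-1}. \tag{12}
$$

The same holds with the components interchanged. Integrating (12) in the second coordinate gives

$$
\int_{[z,b]}S^\gamma\lambda_1\lambda_2\,dy\le\frac{S^\gamma(z)}{\gamma(\gamma-1)}. \tag{13}
$$

Let $A$ be any of the three operators. Since $G$ is nonincreasing, Tonelli's theorem with (12) or (13) yields

$$
\int Av\,d\rho\le\frac1{\gamma-1}\int v\,d\rho\qquad\text{for }v\ge0 .
$$

We also have $A1\le M^2$. Indeed, $A_k1\le\log(1/S(b))\le\log M$, and (13) with $\gamma=2$ gives $A_{12}1\le S(b)^{-2}/2$. By the Cauchy–Schwarz inequality, $(Av)^2\le A1\cdot A(v^2)$. Therefore

$$
\|Av\|_{L^2(\rho)}\le M(\gamma-1)^{-1/2}\|v\|_{L^2(\rho)} .
$$

Choose $\gamma=1+4M^2(M+2C_0)^2$. Then (11) gives $\|g_{11}\|_{L^2(\rho)}\ge\frac12\|u\|_{L^2(\rho)}$, and so

$$
Eg^2(X)\ge\int_Rg_{11}^2\,d\nu\ge\frac1{4M}\int u^2\,d\rho\ge\frac1{4M^{\gamma+3}}\int w^2\,d\nu .\qquad\square
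$$

We use Theorem 2.1 of Chen and Shao (2007), in the following form. Let $W=\sum_iW_i$, where $W_i$ is a centered function of $X_i$ and $EW^2=1$. Let $\Delta$ be a function of the sample, and let $\Delta_i$ be a function of $(X_j)_{j\ne i}$. Then

$$
\sup_x|P(W+\Delta\le x)-\Phi(x)|\le6.1\sum_iE|W_i|^3+E|W\Delta|+\sum_iE|W_i(\Delta-\Delta_i)|. \tag{14}
$$

The next lemma derives a delta method from (14); compare Pinelis and Molzon (2016) for sums of independent vectors.

**Lemma 3** *Let $0<\pi\le1$, $n\ge2$ and $\varepsilon=(n\pi)^{-1/2}\le1$. Let $\kappa$ be a symmetric kernel with values in a Euclidean space of dimension at most $C_0$, with $|\kappa|\le C_0$ and $E|\kappa|^2\le C_0\pi$. Put*

$$
V=\pi^{-1}\binom n2^{-1}\sum_{i<j}[\kappa(X_i,X_j)-E\kappa],\qquad \kappa_1(x)=E\kappa(x,X)-E\kappa .
$$

*Let $\Psi$ be twice continuously differentiable on the ball $B=\{|v|\le1/C_0\}$, with first and second derivatives bounded by $C_0$. Suppose that $\Psi(0)=0$ and $4E[\nabla\Psi(0)^\top\kappa_1(X)]^2=\pi$.*

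*Then $E|V|^2\le C\varepsilon^2$. Moreover, any statistic that equals $\Psi(V)/\varepsilon$ on $\{V\in B\}$ has a distribution function within $C\varepsilon$ of $\Phi$.*

**Proof** Let $\kappa_2(x,x')=\kappa(x,x')-E\kappa-\kappa_1(x)-\kappa_1(x')$. Hoeffding's decomposition reads $V/\varepsilon=L+Q$, where

$$
L=\sum_iL_i,\quad L_i=2\varepsilon\kappa_1(X_i),\qquad Q=\frac{2\varepsilon}{n-1}\sum_{i<j}\kappa_2(X_i,X_j). \tag{15}
$$

We have $|L_i|\le C\varepsilon$ and $\sum_iE|L_i|^2\le C$, hence $E|L|^4\le C$. Let $Q_i$ be the part of $Q$ whose terms involve $X_i$. Orthogonality of the terms gives $\sum_iE|Q_i|^2=2E|Q|^2\le C\varepsilon^2$. Thus $E|V|^2\le C\varepsilon^2$ and $P(V\notin B)\le C\varepsilon^2$.

Let $\Pi$ be the metric projection on $B$, and put

$$
\chi(v)=\varepsilon^{-1}\big[\Psi(\Pi(\varepsilon v))-\nabla\Psi(0)^\top\Pi(\varepsilon v)\big].
$$

Then $\chi(0)=0$. Since $\Pi$ is 1-Lipschitz and $|\nabla\Psi(v)-\nabla\Psi(0)|\le C|v|$ on $B$,

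$$
|\chi(v)-\chi(v')|\le C\min\{1,\ \varepsilon(|v|+|v'|)\}\,|v-v'| .
$$

Put $W_i=\nabla\Psi(0)^\top L_i$ and $\Delta=\nabla\Psi(0)^\top Q+\chi(L+Q)$. Then $EW^2=1$, and $\Psi(V)/\varepsilon=W+\Delta$ on $\{V\in B\}$. Comparing $\chi(L+Q)$ with $\chi(L)$, and $\chi(L)$ with $\chi(0)$, we get

$$
|\Delta|\le C|Q|+C\varepsilon|L|^2. \tag{16}
$$

So the first two terms on the right of (14) are at most $C\varepsilon$.

The vector $O_i=L+Q-L_i-Q_i$ does not involve $X_i$, and $E|O_i|^2\le C$. With $\Delta_i=\nabla\Psi(0)^\top(Q-Q_i)+\chi(O_i)$,

$$
|\Delta-\Delta_i|\le C|Q_i|+C\varepsilon(|O_i|+|L_i|)\,|L_i| .
$$

The last term in (14) is therefore at most

$$
C\Big(\sum_iE|L_i|^2\Big)^{1/2}\Big(\sum_iE|Q_i|^2\Big)^{1/2}+C\varepsilon\sum_i\big(E|O_i|\,E|L_i|^2+E|L_i|^3\big)\le C\varepsilon.\qquad\square
$$

**Proof of Theorem 1** The probability bounds are trivial for $N\le4$, so in proving them we take $N>4$. Inequality (9) follows from (7) and (8), because the two statistics differ by at most $C\sqrt N\omega$ on the event in (8).

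*Step 1: reduction to $H(b)\ge1/M$.* Failure times have no atoms. Almost surely, therefore, a pair contributes to (4) or (5) only if both subjects belong to the risk set $\{i:Y^i>a\}$. Condition on this set, and let $n'$ be its size. Its members form a random sample from the model in which $T$ and $U$ are independent and each is conditioned to exceed $a$.

On $R$, this conditioning divides $H$ and $\nu$ by $H(a)$, divides $\mu$ by $H(a)^2$, and leaves $\theta$ unchanged. So (a), (c) and $\bar\theta$ are unchanged, and the new value of $H(b)$ is at least $1/M$. The new effective sample size is $N'=Nn'/(nH(a))$. Since $\nu(R)\le H(a)$, Chebyshev's inequality gives $P(|N'/N-1|>1/2)\le4/N$. It thus suffices to prove the theorem when $H(b)\ge1/M$, which we now assume.

*Step 2: normalization and bias.* Put $\pi=\nu(R)$ and $\varepsilon=N^{-1/2}$. By (2), $\mu\asymp\nu$ on $R$. By (c) and $K^2\le K\le1$, for $q\in\mathcal F$,

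$$
\sup_Rq^2\asymp\pi^{-1}\int K^2q^2\,d\nu\asymp\pi^{-1}\int Kq^2\,d\mu. \tag{17}
$$

Choose the basis so that $2\int Kpp^\top d\mu=\pi\,\mathrm{Id}$. For $q=v^\top p$, the three quantities in (17) are then comparable to $|v|^2$. Hence $\sup_R|p|\le C$, and taking traces gives $\dim\mathcal F\le C$. Writing $1=v^\top p$ with $|v|\le C$ shows that $|p(t)|\ge c$.

Put $w=K\,p(t)^\top p$ and $\beta=2\pi^{-1}\int Kp\,\theta\,d\mu$. Then $\bar\theta=p^\top\beta$, and

$$
|w|\le C,\qquad |\beta|\le C,\qquad \sup_R|\bar\theta|\le C,\qquad \int w^2\,d\nu\asymp\pi. \tag{18}
$$

The projection (6) reproduces $\mathcal F$. So for $q\in\mathcal F$,

$$
\bar\theta(t)-q(t)=\frac2\pi\int w\,(\theta-q)\,d\mu. \tag{19}
$$

This proves the second part of (8).

*Step 3: linearization.* Regard

$$
k_{ij}=\big((Kp)(Z_{ij})I^+_{ij},\ (Kpp^\top)(Z_{ij})I^-_{ij}\big)
$$

as a vector. We have $|k_{12}|\le C$. By (3), $E|k_{12}|^2\le C\pi$ and $Ek_{12}=\pi v_0$, where $v_0=(\beta,\mathrm{Id})$. Put

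$$
g_i=E[k_{ij}\mid X_i],\qquad \widehat g_i=\frac1{n-1}\sum_{j\ne i}k_{ij},\qquad \widehat v=\pi^{-1}\binom n2^{-1}\sum_{i<j}k_{ij}.
$$

Let $\phi(u,\Gamma)=p(t)^\top\Gamma^{-1}u$. Its derivative in the direction $(u',\Gamma')$ is $p(t)^\top\Gamma^{-1}(u'-\Gamma'\Gamma^{-1}u)$. Thus $\bar\theta(t)=\phi(v_0)$ and, when $\widehat\Gamma$ is invertible,

$$
\widehat\theta(t)=\phi(\widehat v),\qquad \widehat e_i(t)=\frac2N\nabla\phi(\widehat v)^\top\widehat g_i,\qquad N\widehat\sigma^2(t)=4\nabla\phi(\widehat v)^\top\widehat\Sigma\,\nabla\phi(\widehat v), \tag{20}
$$

where $\widehat\Sigma=N^{-1}\sum_i\widehat g_i\widehat g_i^\top$.

Let $\ell=\nabla\phi(v_0)$, $\Sigma=\pi^{-1}Eg_1g_1^\top$ and $\sigma_0^2=4\ell^\top\Sigma\ell$. Then $\ell^\top v_0=0$ and

$$
\ell^\top k_{12}=w(Z_{12})\big[I^+_{12}-\bar\theta(Z_{12})I^-_{12}\big].
$$

Lemma 2 and (18) give $\sigma_0^2\ge c$. Jensen's inequality gives $|\Sigma|\le C$. Hence $\sigma_0\asymp1$.

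*Step 4: studentization.* Write $\widehat\Sigma=\widetilde\Sigma+\Xi$, where

$$
\widetilde\Sigma=\frac1N\sum_i\big(\widehat g_ig_i^\top+g_i\widehat g_i^\top-g_ig_i^\top\big),\qquad \Xi=\frac1N\sum_i(\widehat g_i-g_i)(\widehat g_i-g_i)^\top .
$$

The matrix $\Xi$ is positive semidefinite. Given $X_i$, the vector $\widehat g_i$ is an average of $n-1$ independent bounded vectors with mean $g_i$. So $E\operatorname{tr}\Xi\le C\varepsilon^2$, and $P(\operatorname{tr}\Xi>\varepsilon)\le C\varepsilon$.

The matrix $\pi\widetilde\Sigma$ is a U-statistic whose kernel is the symmetrization of $k_{12}g_1^\top+g_1k_{12}^\top-g_1g_1^\top$. This kernel is bounded by $C$, has second moment at most $C\pi$, and has mean $\pi\Sigma$. We apply Lemma 3 to $V=(\widehat v-v_0,\ \widetilde\Sigma-\Sigma)$ and

$$
\Psi(v,\Sigma')=\frac{\phi(v_0+v)-\phi(v_0)}{\big\{4\nabla\phi(v_0+v)^\top(\Sigma+\Sigma')\nabla\phi(v_0+v)\big\}^{1/2}} .
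$$

On a ball $B$ whose radius depends only on $M$, the matrix component of $v_0+v$ is within $1/2$ of $\mathrm{Id}$, and the expression in braces lies in $[\sigma_0^2/2,2\sigma_0^2]$. There the first two derivatives of $\Psi$ are bounded by $C$. Since $\nabla\Psi(0)=(\ell/\sigma_0,0)$, the variance condition of Lemma 3 holds, and

$$
W_i=2\varepsilon\,\ell^\top g_i/\sigma_0. \tag{21}
$$

On $\{V\in B\}$, (20) gives

$$
\frac{\widehat\theta(t)-\bar\theta(t)}{\widehat\sigma(t)}=\frac{\Psi(V)/\varepsilon}{\sqrt{1+\eta}},\qquad 0\le\eta\le C\operatorname{tr}\Xi. \tag{22}
$$

The event $\{V\in B,\ \operatorname{tr}\Xi\le\varepsilon\}$ has probability at least $1-C\varepsilon$. On it, $N\widehat\sigma^2(t)\asymp1$, which proves the first part of (8). Since $\sup_x|\Phi(x\sqrt{1+C\varepsilon})-\Phi(x)|\le C\varepsilon$, Lemma 3 and (22) give (7).

For later use, note that $V$ and $\Xi$ tend to zero in probability when $N\to\infty$. Hence $N\widehat\sigma^2(t)/\sigma_0^2\to1$ in probability. □

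**Proof of Theorem 2** Take $R=t+[-2h,2h]^2$. By (f), $h\to0$. By (d), (e) and (2), the densities of $\nu$ and $\mu$ at $t+hz$ converge in $L^1([-2,2]^2)$ to the positive constants

$$
\nu_0=f(t)G(t),\qquad \mu_0=\nu_0H(t)/\theta(t).
$$

In particular, $N\asymp nh^2\to\infty$. In the basis (10), $p$ is bounded on $R$, and $h^{-2}\int K^2pp^\top d\nu$ has a positive definite limit. So (a)–(c) and $H(b)\ge1/M$ hold for some fixed $M$ and all large $n$. We use the notation of the preceding proof.

The function $2w/\pi=K\,p(t)^\top(\int Kpp^\top d\mu)^{-1}p$ does not depend on the basis. Computing it in the basis (10) gives, uniformly on $[-2,2]^2$,

$$
h^2\,\frac{2w(t+hz)}\pi\to\frac{K^*(z)}{\mu_0}. \tag{23}
$$

Let $q$ be the Taylor polynomial of $\theta$ at $t$ of degree $r$. Then $q(t)=\theta(t)$ and $(\theta-q)(t+hz)=h^{r+1}[\theta_{r+1}(z)+o(1)]$ uniformly. By (19), (23) and (f),

$$
\sqrt{nh^2}\,[\bar\theta(t)-\theta(t)]\to\sqrt{c_*}\int K^*\theta_{r+1}.
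$$

By Lemma 1, $\ell^\top g_1$ is the sum of $\delta^1_1\delta^1_2(wH)(Y^1)$ and three integral terms. Each integral term is bounded by $C[\pi+\log(S(a)/S(b))]=o(1)$. By (3), applied to $|w|$, each has absolute first moment at most $C\pi$. Their second moments are therefore $o(\pi)$. Since $\sigma_0\asymp1$, (23) gives

$$
nh^2\,\frac{\sigma_0^2}N=(1+o(1))\,h^2\int\Big(\frac{2w}\pi\Big)^2H^2\,d\nu\to\frac{H^2(t)\nu_0}{\mu_0^2}\int(K^*)^2=\frac{\theta^2(t)}{\nu_0}\int(K^*)^2 .
$$

Together with (7) and $N\widehat\sigma_h^2(t)/\sigma_0^2\to1$, this proves the first assertion.

The rank version depends only on the order relations between failure times on the one hand, and the other observed times and $t_k$ on the other. These relations are almost surely preserved on the copula scale, because $F_k(T_k)$ is uniform. So we may assume uniform margins.

The Kaplan–Meier estimator is uniformly root-$n$ consistent on $[0,\tau]$ whenever $P(Y_k>\tau)>0$ (Gill 1980). By (d), we can take $\tau=\tau_k>t_k$. Thus

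$$
d_n=\max_k\sup_{0\le z\le\tau_k}|\widehat F_k(z)-z|=O_P\big(\sqrt{\log n/n}\big).
$$

Both $d_n/h$ and $\sqrt{nh^2}\,d_n$ tend to zero in probability. By the subsequence criterion we may assume that they do so almost surely. We then condition on the first $n_0$ subjects.

Since $\widehat F_k$ is monotone, the weight vanishes outside $R$ for large $n$. The new arguments $[\widehat F_k(t_k+hz_k)-\widehat F_k(t_k)]/h$ converge to $z_k$ uniformly on $[-2,2]$. So (c) and (23) remain valid. Making the same substitution in the Taylor polynomial $q$ produces an element of the new space $\mathcal F$. It has the same value at $t$ and differs from $q$ by $O(d_n)$ on $R$, which is negligible in the bias. Since $(n-n_0)/n\to1$, the first part of the proof applies conditionally. Dominated convergence removes the conditioning. □

From now on, constants may also depend on $r$, $K_0$ and the fixed smoothness parameters. In the setting of Sect. 6, $\nu$ has a density between $M^{-2}$ and $M$ on $D$. The window contains a square of side $h$ with a corner at $t$, and all norms on the polynomials of degree at most $r$ are equivalent. Hence (a)–(c) hold with a larger constant in place of $M$, and

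$$
H(b)\ge1/M,\qquad N\asymp nh^2,\qquad \omega\le Ch^s, \tag{24}
$$

uniformly in $t\in D$, $h\le1/2$, $s\le r+1$ and $\mathcal P_s$.

**Proof of Theorem 3** Part (i) follows from (7), (8) and (24). For the rest we use four published results.

1. If $\kappa_2$ is a bounded, degenerate, real kernel, then $P(|n^{-1}\sum_{i<j}\kappa_2(X_i,X_j)|>x\|\kappa_2\|_\infty)\le Ce^{-cx}$ (Arcones and Giné 1993, Proposition 2.3).
2. Consider a sum of $n$ independent centered vectors in $\mathbb R^J$, $J\ge3$, with entries bounded by $B_0$, such that each coordinate of the sum has variance one. Its rectangle probabilities differ from those of the centered Gaussian vector with the same covariance by at most $C(B_0^2\log^7(Jn))^{1/6}$ (Chernozhukov et al. 2017, Proposition 2.1).
3. The maximum of $J\ge3$ jointly Gaussian standard normal variables falls in a given interval of length $x$ with probability at most $Cx\sqrt{\log J}$ (Nazarov's inequality; Chernozhukov et al. 2017, Lemma A.1).
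4. Suppose two centered Gaussian vectors in $\mathbb R^J$, one with unit variances, have covariance matrices whose largest entrywise difference is $x$. Then the distribution functions of their maxima differ by at most $Cx^{1/3}\{1\vee\log(J/x)\}^{2/3}$ (Chernozhukov et al. 2015, Theorem 2).

Absolute values are handled by adjoining the negatives of all coordinates.

In both (ii) and (iii), $\varepsilon_h=(nh^2)^{-1/2}$ satisfies $\varepsilon_h^2\log^7n\to0$. For each $t\in D_n$ we use the objects from the proof of Theorem 1, for which $\varepsilon\asymp\varepsilon_h$. With probability $1-o(1)$, simultaneously for all $t,t'\in D_n$,

$$
|L|\le C\sqrt{\log n},\qquad |Q|\le C\varepsilon_h\log n,\qquad \operatorname{tr}\Xi\le C\varepsilon_h^2\log n, \tag{25}
$$

$$
\Big|\sum_iW_i(t)W_i(t')-E[W(t)W(t')]\Big|\le C\varepsilon_h\sqrt{\log n}. \tag{26}
$$

Indeed, the first bound in (25) is Bernstein's inequality. The second is result 1, applied to each coordinate in (15). The third follows from Hoeffding's inequality given $X_i$, which yields $\max_i|\widehat g_i-g_i|^2\le C\log n/n$. Bound (26) is Bernstein's inequality for summands bounded by $C\varepsilon_h^2$ with total variance at most $C\varepsilon_h^2$. The union bound runs over polynomially many events.

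On this event $|V|\le C\varepsilon_h\sqrt{\log n}\to0$, so $V\in B$ and $\widehat\sigma_h(t)\asymp\varepsilon_h$. By (16) and (22),

$$
\max_{t\in D_n}\left|\frac{\widehat\theta_h(t)-\bar\theta(t)}{\widehat\sigma_h(t)}-W(t)\right|\le C\varepsilon_h\log n, \tag{27}
$$

where $\bar\theta(t)$ refers to the window at $t$. By (8), (24) and the Hölder condition,

$$
|\bar\theta([t])-\theta(t)|\le C(h^s+n^{-\min(s,1)})\le C(h^s+n^{-1}),\qquad t\in D. \tag{28}
$$

Since $|W(t)|\le C|L|$, part (ii) follows.

For (iii), let $\Phi_n$ be the distribution function of the maximum absolute coordinate of a centered Gaussian vector with the covariance of $(W(t))_{t\in D_n}$. By (27), (28) and the bandwidth conditions, on our event the statistic

$$
\sup_{t\in D}|\widehat\theta_h([t])-\theta(t)|\big/\widehat\sigma_h([t])
$$

differs from $\max_{D_n}|W(t)|$ by $o(1/\sqrt{\log n})$. By results 2 and 3, its distribution function is uniformly within $o(1)$ of $\Phi_n$.

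On the same event, (20), (21) and (25) give, for every $t\in D_n$,

$$
\sum_i\Big(\frac{\widehat e_{i,h}(t)}{\widehat\sigma_h(t)}-W_i(t)\Big)^2\le8\left|\frac{\nabla\phi(\widehat v)}{\sqrt N\,\widehat\sigma_h(t)}-\frac\ell{\sigma_0}\right|^2\operatorname{tr}\widehat\Sigma+C\operatorname{tr}\Xi\le C\varepsilon_h^2\log n .
$$

By (26) and the Cauchy–Schwarz inequality, the conditional covariance matrix of the bootstrap vector is then entrywise within $C\varepsilon_h\sqrt{\log n}$ of that of $(W(t))$. By result 4, the bootstrap distribution function is also uniformly within $o(1)$ of $\Phi_n$.

So, with probability $1-o(1)$, $\widehat c_\alpha$ lies between two deterministic quantiles of $\Phi_n$ whose levels tend to $1-\alpha$. Since $\Phi_n$ is continuous, (iii) follows. □

**Proof of Theorem 4** Let $1\le k_*\le k_n$, and write $\bar\theta_k$ for (6) with bandwidth $h_k$. Consider the event on which, for all $k_*\le k\le k_n$,

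$$
|\widehat\theta_{h_k}(t)-\bar\theta_k(t)|\le x_k\widehat\sigma_{h_k}(t),\qquad C^{-1}\le nh_k^2\,\widehat\sigma_{h_k}^2(t)\le C .
$$

We have $2[1-\Phi(x_k)]\le e^{-x_k^2/2}=(k+1)^{-2}$. By (7), (8) and (24), the complement of this event has probability at most

$$
\sum_{k=k_*}^{k_n}\Big[(k+1)^{-2}+C(nh_k^2)^{-1/2}\Big]\le\frac1{k_*}+\frac C{\sqrt{\log n}}. \tag{29}
$$

Suppose that on the event we also have $|\bar\theta_k(t)-\theta(t)|\le x_k\widehat\sigma_{h_k}(t)$ for these $k$. Then $\theta(t)\in\mathcal I_{k_*}\cap\dots\cap\mathcal I_{k_n}$. The selected index is therefore at most $k_*$, and $\widehat\theta_{\rm ad}(t)\in\mathcal I_{k_*}$. Hence

$$
|\widehat\theta_{\rm ad}(t)-\theta(t)|\le Cx_{k_*}(nh_{k_*}^2)^{-1/2}. \tag{30}
$$

For the first assertion, let $k_*$ be the smallest $k$ with $h_k\le c_1(\log\log n/n)^{1/(2s+2)}$, where $0<c_1\le1$. For large $n$, uniformly in $s\in[s_0,r+1]$, we have $k_*\asymp\log n$ and $k_*\le k_n$. Also $\log\log n\le x_k^2\le C\log\log n$ for $k_*\le k\le k_n$. On the event, for these $k$,

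$$
\frac{|\bar\theta_k(t)-\theta(t)|}{\widehat\sigma_{h_k}(t)}\le C\sqrt n\,h_k^{s+1}\le Cc_1\sqrt{\log\log n}\le x_k,
$$

provided that $c_1$ is small. Now (29) and (30) give the assertion.

If $\theta$ is a polynomial of degree at most $r$ near $t$, then $\bar\theta_k(t)=\theta(t)$ for all large $k$. So (29) and (30) apply with every sufficiently large fixed $k_*$. This proves that $\sqrt n\,[\widehat\theta_{\rm ad}(t)-\theta(t)]$ is tight. □

**Proof of Theorem 5** After a translation, $D=[0,1]^2$. There is no censoring, and $P_0$ is the uniform law on $[0,2]^2$, for which $\theta=1$. Fix an infinitely differentiable $\psi$ with compact support in $(-1,1)$, $\psi(0)=0$ and $\psi'(0)=1$. For a square $\tau+[-h,h]^2\subset D$ and small $\eta>0$, put $u=(z-\tau)/h$ and

$$
f(z)=\tfrac14\big[1+\eta\,\psi'(u_1)\psi'(u_2)\big],\qquad z\in[0,2]^2 .
$$

This density has the same margins as $P_0$. With $\bar z_k=2-z_k$, direct integration gives, on $D$,

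$$
\theta(z)=\frac{\big[1+\eta\psi'(u_1)\psi'(u_2)\big]\big[\bar z_1\bar z_2+\eta h^2\psi(u_1)\psi(u_2)\big]}{\big[\bar z_2-\eta h\psi'(u_1)\psi(u_2)\big]\big[\bar z_1-\eta h\psi(u_1)\psi'(u_2)\big]} .
$$

Thus $\theta(\tau)=1+\eta$, and $\theta=1$ outside the square.

For small $\eta$, the right side is a smooth function of $(u,z,\eta,h)$ that equals one at $\eta=0$. So the derivatives of $\theta-1$ of order $j\le r+1$ are bounded by $C\eta h^{-j}$. By interpolation, its Hölder constant of order $s\le r+1$ is at most $C\eta h^{-s}$. Take $\eta=c_0h^s$ with $c_0$ small. Then $f\ge1/8$ on $[0,2]^2$, so $S\ge1/8$ on $D$, and the law $P$ belongs to $\mathcal P_s$. Its Kullback–Leibler divergence satisfies

$$
\mathrm{KL}(P^n,P_0^n)\le n\chi^2(P,P_0)\le Cc_0^2\,nh^{2s+2}. \tag{31}
$$

For the first bound take $\tau=t$ and $h=n^{-1/(2s+2)}$. For small $c_0$, Pinsker's inequality shows that $P^n$ and $P_0^n$ are within $1/2$ in total variation. Under one of them, any estimator therefore errs by at least $\eta/2$ with probability at least $1/4$.

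For the other two bounds we use Fano's inequality (see Tsybakov 2009, Chap. 2). Any rule for choosing among $P_1^n,\dots,P_J^n$ has maximal error probability at least

$$
1-\frac{\max_j\mathrm{KL}(P_j^n,P_0^n)+\log2}{\log J}.
$$

This is at least $1/4$ if $J\ge16$ and all the divergences are at most $\frac12\log J$.

For the second bound take $h=(\log n/n)^{1/(2s+2)}$ and $J\asymp h^{-2}$ disjoint squares. By (31), the divergences are at most $\frac12\log J$ when $c_0$ is small. The cross ratios are pairwise at least $\eta$ apart in supremum norm. So an estimator with error below $\eta/2$ identifies the law, and the bound follows.

For the third bound take $\tau=t$. For $s'\in[s_0,s_1]$, put $h(s')=(\log\log n/n)^{1/(2s'+2)}$ and $\eta(s')=c_0h(s')^{s'}$. The function $\eta(\cdot)$ is continuous, and $\log[\eta(s_0)/\eta(s_1)]\asymp\log n$. We can therefore choose $J\asymp\log n$ values of $s'$ whose consecutive amplitudes have ratio two. By (31), the divergences are at most $Cc_0^2\log\log n\le\frac12\log J$ when $c_0$ is small.

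The open intervals with centers $1+\eta(s')$ and radii $\eta(s')/3$ are disjoint. So an estimator with error below $\eta(s')/3$ identifies the law, and Fano's inequality completes the proof. □
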